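# Programming Stochastic CoSaMP: Prescribed Noise Response Curves at Restricted Isometry Constant 0.87

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic CoSaMP (StoCoSaMP), due to Pal and Mengshoel, replaces the greedy step of CoSaMP by a random step with probability $P_R$. We characterize how the success rate of a single run can depend on a fixed $P_R\in(0,1)$ as the sparsity $K$ grows. We consider noiseless binary signals in dimension $K^3$, and matrices with unit columns, $O(K\log K)$ rows and $\delta_{5K}\le0.87$. Basis pursuit solves every such problem. We prove that the limiting success-rate curves of StoCoSaMP are exactly the pointwise limits of continuous functions from $(0,1)$ to $[0,1]$. The same characterization holds for the exponent of the recovery time, for times up to $K^{cK}$, where $c>0$ is an absolute constant. In particular, there are problems on which the purely greedy and purely random pursuits both take polynomial time, while every fixed mixture takes $K^{\Theta(K)}$ iterations, with probability tending to one. The proofs construct matrices on which StoCoSaMP simulates a register machine.

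## 1 Introduction

**Sparse Signal Recovery.** We are given an $M\times N$ matrix $\Phi$, whose columns are called atoms, and measurements $y=\Phi x$ of a $K$-sparse vector $x$. Guarantees for recovering $x$ usually rest on the following property.

**Definition 1 (RIP).** The restricted isometry constant $\delta_k$ of $\Phi$ is the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$ for all $k$-sparse $v$.

CoSaMP converges if $\delta_{4K}\le0.1$ [12], a condition later relaxed to $\delta_{4K}<0.5102$ [16]. Basis pursuit ($\ell_1$ minimization) recovers every $K$-sparse vector if $\delta_{5K}<\sqrt{4/5}=0.894\ldots$ [2].

**Stochastic Local Search (SLS).** SLS algorithms mix greedy and random steps. Their performance as a function of the probability of a random step is called the noise response curve [11]. Pal and Mengshoel [13] applied this idea to CoSaMP. Their analysis treats $P_R=0$, and $P_R=1$ with restricted isometry constants at most $0.03$. Their experiments go beyond the guarantees for CoSaMP and find that mixtures work best, with little sensitivity to $P_R$. They recommend $0.2\le P_R\le0.6$ and leave a theoretical justification open.

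**Related Work.** The dependence of the best noise level on the instance is well documented experimentally [10, 5]. Mengshoel [11] derives noise response curves as rational functions in Markov chain models of SLS. Lehre and Özcan [9] construct pseudo-Boolean problems on which mixing search operators is much faster than using one alone. Reversals caused by mixing are known as Parrondo's paradox [4]. We know of no earlier characterization of the curves that StoCoSaMP can attain.

We borrow several ideas. Programming an optimization algorithm through its input was done for the simplex method by Disser and Skutella [3]. Our error correction uses the outer-product associative memories of Hopfield [6] and Kosko [8]. We also use von Neumann's fair coin [15], and Bernstein approximation in the manner of Keane and O'Brien [7].

**Contribution.** All our results concern the problems described in the abstract, a single run, and a fixed $P_R$ as $K\to\infty$.

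- We characterize the limiting success-rate curves. Each is attained simultaneously for all iteration budgets between $\log K$ and $K^{cK}$ (Theorem 3).
- We characterize the functions $f:(0,1)\to[0,c]$ for which the recovery time can be $K^{(f(P_R)+o(1))K}$ (Theorem 2). The scale is optimal, since this exponent never exceeds 2.
- We show that all mixtures can be exponentially slower than both pure pursuits. Conversely, fast recovery can be confined to any prescribed interval of $P_R$, on problems that CoSaMP never solves (Corollary 1).

## 2 Simulating Register Machines with StoCoSaMP

### 2.1 Stochastic CoSaMP (StoCoSaMP)

Write $p=P_R$. Starting from $a=0$, each iteration does the following.

1. With probability $p$, let $\lambda$ be a uniformly random set of $2K$ atoms (*random step*). Otherwise let $\lambda$ index the $2K$ entries of largest modulus of the proxy $u=\Phi^T(y-\Phi a)$ (*greedy step*).
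2. Let $T=\lambda\cup\operatorname{supp}(a)$, and let $b$ be the least squares fit to $y$ supported on $T$.
3. Let $a$ keep the $K$ entries of $b$ of largest modulus (*pruning*).

Ties are broken by any fixed rule. The recovery time $\tau_p$ is the first iteration after which $a=x$. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$.

**Definition 2 (Admissible Instance).** A pair $(\Phi,x)$ is admissible if $N=K^3$, $M\le c_0K\log K$, the atoms have unit norm, $\delta_{5K}\le0.87$, and $x$ is the indicator of a set $X$ of $K$ *true* atoms. Here $c_0$ is a sufficiently large absolute constant.

On an admissible instance, $X\subseteq T$ implies $b=x$. A random step draws all of $X$ with probability at least $1/\binom NK$. Hence, for fixed $p>0$,
$$\mathbb E\,\tau_p\le p^{-1}\tbinom NK\le K^{(2+o(1))K}.\tag{1}$$

### 2.2 Register Machines and Their Encoding

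We write $[\,\cdot\,]$ for the indicator of a statement.

**Definition 3 (Register Machine).** A machine has $r$ registers $q=(q_1,\dots,q_r)\in\mathbb Z_n^r$, initially zero. An *instruction* is a pair $\iota=(\sigma,z)\in\{0,1\}\times\{0,1\}^r$. The machine is specified by a permutation $\pi_{\iota,k}$ of $\mathbb Z_n$ for each $\iota$ and each $k\le r$. In one step it reads an input bit $\sigma$, computes the tests $z_k=[q_k=0]$, and replaces each $q_k$ by $\pi_{(\sigma,z),k}(q_k)$. Its *halting time* $h$ is the first step after which $q_1\ne0$, or $\infty$ if there is none.

We will store the registers in the support of $a$. Random steps damage the support, so we need a code that corrects errors.

**Lemma 1.** *For each $\gamma\in(0,1)$ there are $\theta\in(0,\gamma^2]$ and $c'>0$ such that the following holds for large $m$ and all $n\le c'm$. There are $m$-element sets $U_q\subset\{1,\dots,2m\}$, $q\in\mathbb Z_n$, with sign vectors $\Gamma_q=2\cdot\mathbf 1_{U_q}-\mathbf 1$, such that for every permutation $\pi$ the matrix*
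$$L_\pi=\frac1m\Big(2\cdot\mathbf 1\mathbf 1^T+\sum_q\Gamma_{\pi(q)}\Gamma_q^T\Big)$$
*has norm at most $8$, and:*

*(a) If $|S\triangle U_q|\le\theta m$, then $\|L_\pi\mathbf 1_S-2\cdot\mathbf 1-\Gamma_{\pi(q)}\|_2\le7\gamma\sqrt{\theta m}$ and $\big|\Gamma_0^T\mathbf 1_S/m-[q=0]\big|\le2\gamma$.*

*(b) If $|S|\le\theta m$, then $\|L_\pi\mathbf 1_S\|_2\le7\gamma\sqrt{\theta m}$.*

*Proof.* Let $R$ be an $m\times n$ matrix of independent uniform signs. Let the $\Gamma_q$ be the columns of $\Gamma=\binom{R}{-R}$.

Fix a unit vector $\xi$ and a vector $v\in\{0,\pm1\}^{2m}$ with at most $\theta m$ nonzero entries. Then $v^T\Gamma\xi$ is a sum of independent signs whose squared coefficients total at most $2\theta m$. By Hoeffding's inequality it exceeds $\gamma\sqrt\theta\,m/2$ with probability at most $e^{-\gamma^2m/16}$. There are at most $(4e/\theta)^{\theta m}$ such $v$, and the unit sphere has a $1/2$-net of size at most $5^n$. For small $\theta$ and $c'$, we therefore have w.h.p.
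$$\|\Gamma^Tv\|_2\le\gamma\sqrt\theta\,m\quad\text{for all such }v.$$

The singular values of $R$ are $\sqrt m\pm O(\sqrt n+m^{1/4})$ w.h.p. [14, Theorem 5.39]. After decreasing $c'$, we can thus also require $\|R^TR/m-I\|\le\gamma\sqrt\theta$. This gives $\|\Gamma\|\le2\sqrt m$ and $\|L_\pi\|\le8$.

Now $\Gamma^T\mathbf 1_{U_q}=R^TRe_q$. So $\Gamma^T\mathbf 1_S/m$ is within $2\gamma\sqrt\theta$ of $e_q$ in case (a), and of $0$ in case (b). In both cases the error in $L_\pi\mathbf 1_S$ is at most $2\theta\sqrt{2m}+4\gamma\sqrt{\theta m}\le7\gamma\sqrt{\theta m}$. ∎

Note that $L_\pi^T=L_{\pi^{-1}}$.

### 2.3 The Measurement Matrix

We first build a Gram matrix $G^0$ for which selection and pruning both face large ties. A perturbation then breaks the ties as the machine dictates.

**Notation.** Given $r$, we choose in order a small $\eta>0$, a large $B$, a small $\gamma$ (which fixes $\theta$ and $c'$), and finally a large $K$. Put $m=\lfloor\eta K\rfloor$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $r$. Other implied constants in this section may also depend on $\eta$ and $B$.

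There are five classes of *active* atoms.

| Class | Role | Size | Weight $\kappa_j$ |
|---|---|---|---|
| $X$ | true support | $K$ | $1$ |
| $C$ | fills the estimated support | $K-rm$ | $\kappa=1.04$ |
| $D$ | fills the greedy selection | $2K-4rm$ | $1$ |
| $E$ | carries instructions | $2^{r+3}rm$ | $1$ |
| $F$ | stores registers | $4rm$ | $\nu=1.02$ |

For small $\eta$ there are at most $5K$ active atoms. Split $F$ into parts $F_{\varphi,k}$ and $E$ into parts $E_{\varphi,\iota,k}$, indexed by a *phase* $\varphi\in\mathbb Z_2$, a register $k$ and an instruction $\iota$. Each part is a copy of $\{1,\dots,2m\}$.

**Definition 4 (Encoded Configuration).** The set $S(\varphi,q)$ is the union over $k$ of the copy of $U_{q_k}$ in $F_{\varphi,k}$. We write $S_0=S(0,0)$.

Let $A=1/(3+\kappa^2)$. The matrix $G^0$, indexed by the active atoms, has unit diagonal. Its off-diagonal entries are
$$G^0_{jj'}=\begin{cases}(A-1)/(K-1)&\text{if }j,j'\in X,\\ (A+1)/K&\text{if one atom is in }D\text{ and the other in }E,\\ A\kappa_j\kappa_{j'}/K&\text{otherwise.}\end{cases}$$
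Put $\rho(v)=A\big(1-\frac1K\sum_j\kappa_jv_j\big)$. Direct multiplication gives, for $j\notin X$,
$$(G^0(x-v))_j=\kappa_j\rho(v)-\Big(1-\frac{A\kappa_j^2}K\Big)v_j-\frac{[j\in D]}K\sum_Ev-\frac{[j\in E]}K\sum_Dv,\tag{2}$$
and, for $j\in X$,
$$(G^0(x-v))_j=\rho(v)-v_j+\frac AK\sum_Xv+\frac{1-A}{K-1}\sum_{X\setminus\{j\}}v.\tag{3}$$

Set $w_1=\Gamma_0$, $w_0=\mathbf 1-\Gamma_0$ and $\alpha_*=0.185$. Let $H$ consist of the atoms of $F_{0,1}$ and $F_{1,1}$ outside their copies of $U_0$. The symmetric matrix $W$ is zero except for the following blocks and their transposes, where $\iota=(\sigma,z)$.

- **(W1) Reading the registers.** The block $E_{\varphi,\iota,k}\times F_{\varphi,l}$ is $[k=l]L_{\rm id}+\mathbf 1w_{z_l}^T/m$.
- **(W2) Writing the registers.** The block $F_{\varphi+1,k}\times E_{\varphi,\iota,k}$ is $-BL_{\pi_{\iota,k}}$.
- **(W3) Reading the input.** Entries of $E_{\varphi,\iota,k}\times C$ equal $(2\sigma-1)/|C|$. Entries of $E_{\varphi,\iota,k}\times X$ equal $(2\sigma-1)\alpha_*/K$.
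- **(W4) Favoring $D$.** Entries of $D\times X$ equal $-(r+5)/K$.
- **(W5) Starting and halting.** For $j\in F$, entries of $X\times\{j\}$ equal $\big([j\notin S_0]+30(r+5)[j\in H]\big)/m$.

The matrix $W$ has zero diagonal. It is a sum of boundedly many multiples of matrices $L_\pi$ and a matrix with entries $O(1/K)$, so $\|W\|=O(1)$. Define
$$G=G^0-W/K,\qquad \Phi=\begin{pmatrix}G^{1/2}&0\\0&\Psi\end{pmatrix}.$$
The block $\Psi$ supplies the remaining atoms. It has unit columns, $O(K\log K)$ rows and $\delta_{5K}(\Psi)\le1/2$. A normalized random sign matrix has these properties with positive probability [1].

**Lemma 2.** *The spectrum of $G$ lies in $[0.13,1.87]$. Hence $(\Phi,\mathbf 1_X)$ is admissible.*

*Proof.* The rows and columns of $G^0-I$ indexed by $E\cup F$ have Frobenius norm $O(\sqrt\eta)$. The rest is within $O(1/K)$, in operator norm, of a matrix that is constant on the blocks given by $X,C,D$. In the basis of normalized class indicators, that matrix is within $O(\eta)$ of $vv^T-e_1e_1^T$, where $v=\sqrt A\,(1,\kappa,\sqrt2)^T$. Since $v$ is a unit vector, the nonzero eigenvalues of this difference are $\pm\sqrt{1-A}$. Finally, $\sqrt{1-A}<0.869$ and $\|W/K\|=O(1/K)$. ∎

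The same bound holds for $G^0$. Inactive atoms always receive coefficient zero and proxy zero, so we omit them from $T$ from now on.

### 2.4 One Step of the Machine

Let $b^0$ be the least squares fit for $G^0$: it is supported on $T$ and solves $(G^0(x-b^0))_T=0$. By symmetry, $b^0$ is constant on the intersection of $T$ with each of the five classes.

The spectral bounds give $\|b\|_2,\|b^0\|_2=O(\sqrt K)$, and then (2) and (3) give $\|b^0\|_\infty=O(1)$. Since $G^0_{TT}(b^0-b)_T=(W(x-b))_T/K$, we have
$$\|b-b^0\|_2=O(K^{-1/2}).\tag{4}$$

**Definition 5 (Type).** The set $T$ has type $t\in\{0,1,2\}$ if $C\subseteq T$, $|T\cap F|\ge rm$, $|T\cap X|\le m$ and $\big||T\cap D|-tK\big|\le5rm$. The iterate obtained from $T$ is also said to have type $t$.

Type 0 will arise from random steps, type 1 from the first greedy step, and type 2 from later greedy steps. Put $\rho_t=1/(3+2\kappa^2+t)$.

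**Lemma 3.** *Let $T$ have type $t$.*

*(a) On $T\cap E$ we have $b^0_j=(1-t)\rho_t+O(\eta)$.*

*(b) Pruning keeps $C\cup S$, where $S$ consists of $rm$ atoms of $T\cap F$ with the largest entries of $W(b-x)$. The new iterate satisfies*
$$\|a-\alpha\mathbf 1_C-\beta\mathbf 1_S\|_2=O(K^{-1/2}),\qquad\alpha=\kappa\rho_t+O(\eta),\quad\beta=\nu\rho_t+O(\eta).$$

*(c) A greedy step from this $a$ selects $F\setminus S$, together with $2K-3rm$ atoms of $X\cup D\cup E$ with the largest entries of $W(a-x)$.*

*Proof.* Write $\rho=\rho(b^0)$. Only $O(\eta)K$ atoms of $T$ lie outside $C\cup D$. So (2) and (3) give $b^0_j=\kappa_j\rho+O(\eta)$ on $T\setminus E$, and $b^0_j=(1-t)\rho+O(\eta)$ on $T\cap E$. Substituting into the definition of $\rho$ yields $\rho=A(1-(\kappa^2+t)\rho)+O(\eta)$. Thus $\rho=\rho_t+O(\eta)$, which proves (a).

Since $\kappa>\nu>1\ge|1-t|$, (4) shows that $|b_j|$ is largest on $C$ and next largest on $T\cap F$, where $b_j>0$. On $T\cap F$ the exact normal equations are
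$$(1-A\nu^2/K)\,b_j=\nu\rho(b)+(W(b-x))_j/K.$$
This proves (b).

The proxy is $u=G^0(x-a)+W(a-x)/K$, and its second term has norm $O(K^{-1/2})$. By (2) and (3), the first term takes the following values:

- On $X\cup D\cup E$ it is exactly the constant $\rho(a)=(1+At)\rho_t+O(\eta)$.
- On the $3rm$ atoms of $F\setminus S$ it is $\nu\rho(a)$.
- On $C\cup S$ it is $\kappa_jAt\rho_t+O(\eta)$, where $\kappa_jAt<0.52$.

This proves (c). ∎

For small $\eta$, the numerical values of $\rho_t$ give $\alpha,\beta\in[0.1,0.3]$ and
$$\alpha-\alpha_*\ge0.01\ \text{ if }t=0,\qquad\alpha-\alpha_*\le-0.01\ \text{ if }t\in\{1,2\}.\tag{5}$$
So the coefficient on $C$ records whether the last step was random. This will be the input bit of the machine.

**Lemma 4.** *A greedy step from $a=0$ produces an iterate of type 1 with support $C\cup S_0$.*

*Proof.* The proxy is $u_j=A\kappa_j-(Wx)_j/K$, so $C$ and $F$ are selected. The vector $-Wx$ equals $r+5$ on $D$, $\pm\alpha_*$ on $E$ and $0$ on $X$. Hence the other $K-3rm$ selected atoms lie in $D$, and $T$ has type 1. Only (W5) contributes to $W(b-x)$ on $F$. Its contribution is zero on $S_0$ and negative elsewhere. Apply Lemma 3(b). ∎

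**Lemma 5.** *Let $a$ have type $t$ and support $C\cup S$, where $|S\triangle S(\varphi,q)|\le\theta m$. Perform a greedy step.*

*(a) If $q_1\ne0$, the new iterate is $x$.*

*(b) If $q_1=0$, the new iterate has type 2 and support $C\cup S'$ with $|S'\triangle S(\varphi+1,q')|\le\theta m/2$. Here $q'$ is the successor of $q$ on the input bit $\sigma=[t=0]$.*

*Proof.* We use two observations.

First, each application of Lemma 1 has error at most $\sqrt\gamma$ outside $49\gamma\theta m$ coordinates, which we call exceptional. The number of applications below depends only on $r$. For small $\gamma$, each stage therefore has at most $\theta m/4$ exceptional atoms.

Second, suppose that, apart from $d$ exceptional atoms, every member of a set $V$ scores strictly more than every nonmember. Then any set of $|V|$ highest scorers has symmetric difference at most $2d$ with $V$. Indeed, either it contains all unexceptional members of $V$, or it contains no unexceptional nonmember.

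*Selection.* Let $z_k=[q_k=0]$ and $\iota=(\sigma,z)$. We compute $W(a-x)$ using Lemmas 1 and 3(b). Outside the exceptional atoms, and up to an error $O(\sqrt\gamma)$, its values are as follows. Here $\iota'=(\sigma',z')$ is any instruction.

| Atoms | Score |
|---|---|
| $D$ | $r+5$ |
| $E_{\varphi,\iota',k}$ | $(2\sigma'-1)(\alpha-\alpha_*)+\beta\big(\#\{l:z'_l=z_l\}+2+\Gamma_{q_k}\big)$ |
| $E_{\varphi+1,\iota',k}$ | $(2\sigma'-1)(\alpha-\alpha_*)-B\beta\big(2+\Gamma_{\pi_{\iota',k}^{-1}(q_k)}\big)$ |
| $X$, if $q_1=0$ | at most $\beta r$ |
| $X$, if $q_1\ne0$ | at least $15\beta(r+5)$ |

The last two rows use $|S\cap H|/m=\frac12[q_1\ne0]+O(\gamma)$. This follows from Lemma 1(a), since the complement of $U_0$ has indicator $(\mathbf 1-\Gamma_0)/2$. All exceptional atoms lie in $E$.

If $q_1\ne0$, the atoms of $X$ outscore all other unexceptional atoms in the table. By Lemma 3(c) they are all selected, which proves (a).

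Suppose $q_1=0$. Let $\Lambda$ be the union over $k$ of the copy of $U_{q_k}$ in $E_{\varphi,\iota,k}$. By (5), the tabulated score on $\Lambda$ is $|\alpha-\alpha_*|+\beta(r+3)$. The score on $D$ is higher, and every other score is lower by at least $0.02$. Also $|D\cup\Lambda|=2K-3rm$. For small $\gamma$, the selected subset of $X\cup D\cup E$ therefore differs from $D\cup\Lambda$ in at most $\theta m/2$ atoms. The new set $T$ contains $C\cup F$ and has type 2.

*Pruning.* By Lemma 3(a), $b^0$ equals a constant $-\zeta$ on $T\cap E$, with $\zeta\in[0.1,0.3]$. By (4), we may compute $W(b-x)$ with $b^0$ in place of $b$. Outside the exceptional atoms of $F$, and up to $O(\sqrt\gamma)$, the contributions are:

- From (W2), $B\zeta(2+\Gamma_{q'_k})$ on $F_{\varphi+1,k}$, and zero on $F_{\varphi,k}$.
- From (W1), at most $3+2(r+1)$ in modulus.
- From (W5), at most a constant depending on $r$ times $K/m$ in modulus.

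The last two total at most some $B_0$ that depends only on $r$ and $\eta$. Take $B=10B_0+5$. The computed scores on $S(\varphi+1,q')$ then exceed all others in $F$ by at least $2B\zeta-2B_0\ge1$. For small $\gamma$, Lemma 3(b) and the second observation give (b). ∎

### 2.5 Analysis of StoCoSaMP

For $p<1$, let $i_0<i_1<\cdots$ be the greedy iterations, and put $\sigma_j=[i_j>i_{j-1}+1]$ for $j\ge1$. These bits are independent Bernoulli($p$) variables. Let $h$ be the halting time of the machine on this input.

**Theorem 1 (Simulation).** *For every $r$ there is $c_r>0$ with the following property. For large $K$ and every machine with $r$ registers and $2\le n\le c_rK$, there is an admissible instance such that:*

*(a) $\tau_0=h+2$.*

*(b) W.h.p., $K^2/\log K\le\tau_1\le K^2\log K$.*

*(c) For fixed $p\in(0,1)$, the following implication holds w.h.p. If $h\le K^{c_rK}$, then $\tau_p=i_{h+1}$ and no earlier iterate contains a true atom.*

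*The error probabilities tend to zero uniformly over machines.*

*Proof.* Use the instance of Section 2.3, with $c_r=\min(c'\eta/2,\ \theta\eta/10)$.

**Special Case: $P_R=0$.** Lemma 4 installs the initial configuration. Each of the next $h$ iterations performs a machine step by Lemma 5(b). If $h<\infty$, one more iteration recovers $x$ by Lemma 5(a).

**Special Case: $P_R=1$.** A given true atom is drawn with probability $2/K^2$ in each iteration. This gives the lower bound.

For the upper bound, let $T$ contain $k$ true atoms, where $1\le k<K$. Write $\rho=\rho(b^0)$ and $t=|T\cap D|/K\in[0,2]$. Solving the equations given by (2), we obtain $b^0_j=(\kappa_j+O(\eta))\rho$ on $T\cap(C\cup D\cup F)$, and $b^0_j=(1-t+O(\eta))\rho$ on $T\cap E$. All these values have modulus at most $1.1|\rho|$. By (3), the common value $b_X$ of $b^0$ on $T\cap X$ satisfies
$$\Big(1-\frac{Ak}K-\frac{(1-A)(k-1)}{K-1}\Big)b_X=\rho.$$
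The factor in parentheses lies in $(0,1]$, so $|\rho|\le|b_X|$ and $\|b^0\|_\infty\le1.1|b_X|$. Since $\rho=A+O(\|b^0\|_\infty)$, it follows that $|b_X|$ is bounded below by a positive constant. With (4), this has two consequences.

- While at most $K$ distinct active atoms have been drawn, no true atom is lost. The true atoms in $T$ have nonzero coefficients, and $b$ is $K$-sparse.
- Once $k\ge K/6$, no true atom is lost. The factor is then at most $0.85$, so every other entry of $b^0$ has modulus at most $0.935|b_X|$.

After $\lceil K^2/10\rceil$ iterations, each atom has been drawn with probability tending to $1-e^{-1/5}\in(1/6,1/5)$. These events are pairwise negatively correlated. By Chebyshev's inequality, w.h.p. more than $K/6$ true atoms and fewer than $K$ active atoms have been drawn by then. In that case no true atom is ever lost. All true atoms are drawn within $K^2\log K$ iterations with probability $1-O(1/K)$.

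**General Case: $0<P_R<1$.** Call a draw of an active atom a *hit*. The expected number of hits before iteration $i_0$ is at most $10p/((1-p)K)$. So w.h.p. there are none, and the first greedy step starts from $a=0$.

Let $Z$ count the hits in one random step. Any $k$ given atoms are all drawn with probability at most $(2/K^2)^k$, so $\mathbb E\binom Zk\le(10/K)^k/k!$. The binomial theorem gives $\mathbb E\,K^{Z/2}\le e^{10/\sqrt K}$. Let $Z'$ count all hits, with multiplicity, between two consecutive greedy steps. For large $K$,
$$\mathbb E\,K^{Z'/2}\le\frac{1-p}{1-pe^{10/\sqrt K}}\le2,\qquad\text{so}\qquad\Pr(Z'>\theta m/4)\le2K^{-\theta m/8}.$$
Thus w.h.p. each of the first $\lfloor K^{c_rK}\rfloor+1$ gaps between greedy steps contains at most $\theta m/4$ hits.

On these events, suppose $h\le K^{c_rK}$. We claim that for $j\le h$ the iterate after step $i_j$ has type 1 or 2 and support $C\cup S$, with
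$$|S\triangle S(j\bmod2,\ q^j)|\le\theta m/2,$$
where $q^j$ is the configuration after $j$ machine steps. Lemma 4 proves the claim for $j=0$.

Assume it for $j$. Each random step in the next gap has a set $T$ of type 0. By Lemma 3(b), it keeps $C$, keeps no true atom, and replaces at most one atom of $S$ per hit. Just before iteration $i_{j+1}$, the symmetric difference is therefore at most $\theta m$. The iterate then has type 0 exactly when $\sigma_{j+1}=1$. Lemma 5 gives the claim for $j+1$ if $j<h$, and gives recovery if $j=h$. ∎

## 3 Noise Response Curves

### 3.1 Prescribing the Recovery Time

We now write a program that reads a few input bits and then waits for a time determined by them. Put $s=\lfloor\frac12\log_2\log K\rfloor$ and $\omega=(\sigma_1,\dots,\sigma_s)$.

**Lemma 6.** *There is an absolute constant $c>0$ such that, for any functions $Y_K:\{0,1\}^s\to[0,2c]$, there are admissible instances for all large $K$ with the following properties.*

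*(a) For fixed $p\in(0,1)$, we have $\log\tau_p/(K\log K)-Y_K(\omega)\to0$ in probability. W.h.p., $\tau_p\le\log K$ whenever $Y_K(\omega)=0$.*

*(b) If $Y_K(0,\dots,0)=0$, then $\tau_0\le\log K$. Otherwise $\tau_0=\infty$.*

*(c) W.h.p., $K^2/\log K\le\tau_1\le K^2\log K$.*

*Proof.* A register restricted to $\{0,1\}$ is read by its zero test and changed by a transposition. Finitely many such registers hold a program counter. The program below therefore needs an absolute number $r$ of registers, with register 1 reserved for halting. Let $c=c_r/6$, and take $n$ odd in $[5cK,6cK]$.

Identify $\omega$ with an integer in $[0,2^s)$. Set $\ell(\omega)=2^s\lceil KY_K(\omega)/2^s\rceil$ and $d=\lfloor\log_2K\rfloor$.

1. Read $\omega$ into two registers $P,Q$, using a loop counter and the permutations $v\mapsto2v+\sigma$.
2. Apply to $Q$ a permutation that sends each $\omega$ to $\omega+\ell(\omega)$. One exists because these values are below $n$ and distinct modulo $2^s$.
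3. Decrement $P$ and $Q$ together until $P=0$. Now $Q=\ell(\omega)$. If $Q=0$, halt.
4. Read input bits in pairs, discard equal pairs, and keep the first bit of each unequal pair. Halt at the first run of $J=d\,\ell(\omega)$ consecutive kept ones.

To implement step 4, count kept ones with a register that cycles through $0,\dots,d-1$. Each time it returns to zero, move one unit from $Q$ to $P$, and halt if $Q=0$. After a kept zero, return the units to $Q$ and clear the counter, one unit at a time. This takes $O(K)$ steps.

If $Y_K(\omega)=0$, then $h=O(2^s)=O(\sqrt{\log K})$. Otherwise step 4 is reached, and it never ends on the all-zero input. With Theorem 1(a,b), this proves (b) and (c).

Now fix $p\in(0,1)$ and condition on $\omega$ with $Y_K(\omega)>0$. The kept bits are independent and fair. The number $V$ of them needed in step 4 satisfies $\Pr(V\le v)\le v2^{-J}$ and $\mathbb EV\le2^{J+1}$. Since $h\ge V$ and $\mathbb Eh=O_p(K2^J)$, we obtain
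$$2^J/K\le h\le K^22^J$$
with probability $1-O_p(1/K)$. On this event $\log h=(Y_K(\omega)+o(1))K\log K$.

In both cases $h\le K^{c_rK}$ w.h.p., so Theorem 1(c) gives $\tau_p=i_{h+1}$ w.h.p. Finally, $i_j/j\to1/(1-p)$ almost surely, and $h\ge s\to\infty$. So w.h.p. $h\le\tau_p\le2h/(1-p)$, which proves (a). ∎

### 3.2 Effect of $P_R$ on Run Time

A function on $(0,1)$ is of *Baire class one* if it is a pointwise limit of continuous functions. Examples include continuous functions and indicators of intervals or single points. A *family* consists of one admissible instance for each large $K$. The instances do not depend on $p$.

**Theorem 2 (Run-Time Curves).** *Let $c$ be as in Lemma 6, and let $f:(0,1)\to[0,c]$. There is a family with*
$$\frac{\log\tau_p}{K\log K}\longrightarrow f(p)\quad\text{in probability, for every }p\in(0,1),$$
*if and only if $f$ is of Baire class one.*

*Proof.* On a fixed instance, $\Pr(\tau_p\le i)$ is a polynomial in $p$ for each $i$. Hence so is $\mathbb E\min\{c,\ \log\tau_p/(K\log K)\}$. These polynomials converge pointwise to $f$, which proves necessity.

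Conversely, let continuous functions $f_i$ converge pointwise to $f$. By clipping their values and making them constant near the endpoints, we may assume that each $f_i:[0,1]\to[0,c]$ is uniformly continuous. Let $i=i(K)$ tend to infinity so slowly that $|f_i(u)-f_i(v)|\le1/i$ whenever $|u-v|\le s^{-1/3}$.

Let $\bar\omega$ be the fraction of ones in $\omega$. By Chebyshev's inequality, $|\bar\omega-p|\le s^{-1/3}$ w.h.p. So $f_{i(K)}(\bar\omega)\to f(p)$ in probability. Apply Lemma 6 with $Y_K(\omega)=f_{i(K)}(\bar\omega)$. ∎

### 3.3 Effect of $P_R$ on Recoverability

**Theorem 3 (Success-Rate Curves).** *Let $g:(0,1)\to[0,1]$ be of Baire class one. There is a family such that, for every $p\in(0,1)$,*
$$\lim_{K\to\infty}\Pr(\tau_p\le\log K)=\lim_{K\to\infty}\Pr(\tau_p\le K^{cK})=g(p).$$
*The family satisfies $K^2/\log K\le\tau_1\le K^2\log K$ w.h.p. We may also prescribe either $\tau_0\le\log K$ or $\tau_0=\infty$.*

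*Conversely, for any family and any finite budgets $t_K$, if $\Pr(\tau_p\le t_K)$ converges for every $p\in(0,1)$, then the limit is of Baire class one.*

*Proof.* The converse holds because $\Pr(\tau_p\le t_K)$ is a polynomial in $p$.

As in the proof of Theorem 2, choose $g_K:[0,1]\to[0,1]$ with $g_K(\bar\omega)\to g(p)$ in probability for every $p$. Among the strings with $k$ ones, set $Y_K=0$ on $\lfloor g_K(k/s)\binom sk\rfloor$ strings and $Y_K=2c$ on the rest. Then
$$\Pr(Y_K(\omega)=0)=\mathbb E\,g_K(\bar\omega)+O\big(s\max(p,1-p)^s\big)\longrightarrow g(p).$$
Resetting $Y_K(0,\dots,0)$ to either $0$ or $2c$ does not change this limit. Apply Lemma 6. ∎

**Corollary 1 (Mixtures versus Pure Pursuits).**

*(a) There is a family with $\tau_0\le\log K$ and, w.h.p., $\tau_1\le K^2\log K$, such that for every fixed $p\in(0,1)$, w.h.p.*
$$K^{cK}<\tau_p\le K^{(2+o(1))K}.$$

*(b) Let $I\subseteq(0,1)$ be a finite union of intervals and points. There is a family with $\tau_0=\infty$ and, w.h.p., $\tau_1\ge K^2/\log K$, such that for every fixed $p\in(0,1)$, w.h.p. $\tau_p\le\log K$ if $p\in I$ and $\tau_p>K^{cK}$ if $p\notin I$.*

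*Proof.* Take $g=0$ and $g=\mathbf 1_I$ in Theorem 3. The upper bound in (a) follows from (1) and Markov's inequality. ∎

With $I=[0.2,0.6]$, the values recommended in [13] are the only mixtures that work, and they beat both pure pursuits. With the complement of this interval, they are the only mixtures that fail.

The constant $0.87$ cannot be replaced by $0.1$. If $\delta_{4K}\le0.1$, then [12] shows that a greedy step at least halves $\|x-a\|_2$. Its estimation and pruning lemmas also give $\|x-b\|_2\le1.112\|x_{T^c}\|_2$ and show that pruning at most doubles this error. So a random step multiplies the error by at most $2.224$. For $p\le1/4$ the expected error then contracts by a factor of at most $0.931$ per iteration, and binary signals are recovered in $O(\log K)$ iterations w.h.p.

## 4 Conclusion

On noiseless problems with $\delta_{5K}\le0.87$ and $O(K\log K)$ measurements, the only constraint on a limiting success-rate curve of StoCoSaMP is that it be a limit of polynomials. These hypotheses therefore cannot justify any fixed mixing probability, insensitivity to $P_R$, or unimodality of the noise response. Even when both pure pursuits are known to succeed in polynomial time, the random-guessing bound (1) for their mixtures can be improved only in the constant of its exponent.

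Our matrices are specially constructed, the constant $c$ is small, and restarts are not covered. The results do not contradict the experiments of [13]. They show that an explanation of those experiments must use more about the matrices than such a restricted isometry bound. The least restricted isometry constant at which Theorems 2 and 3 hold lies between $0.1$ and $0.87$, and we have not determined it.
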